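\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
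\newcommand{\mY}{\mathcal{Y}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Approximation rates for BDR]{Bivariate distribution regression: Gaussian and bootstrap approximations at a nearly optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
Bivariate distribution regression (BDR) fits a bivariate probit at every pair of thresholds of two outcomes. \citet{BDR} show that the resulting estimator of the conditional joint distribution and its bootstrap draws converge weakly to a Gaussian process, but give no rate. We prove that the whole process can be coupled with its Gaussian limit with uniform error $O(n^{-1/2}\log^{9/2}n)$. The empirical and weighted bootstraps cost one more logarithm. These exponents do not depend on the number of covariates, and the outcomes need not have densities. For continuous outcomes the power of $n$ cannot be improved. Uniform confidence bands for counterfactual distributions and their decompositions therefore have coverage error $O(n^{-1/2}\log^{6}n)$. The main tool is a Gaussian coupling for sums of bounded vectors that is accurate in each fixed direction. It also gives a Koml\'os--Major--Tusn\'ady type approximation, at rate $n^{-1/2}\log^{q+5/2}n$, for the empirical distribution function of an arbitrary law on $\R^q$.

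\section{Introduction}

Distribution regression (DR) goes back to \citet{WG} and \citet{FP}, and its uniform inference theory to \citet{CFM}. \citet{CRRR} extended that theory to the tails by restricting the coefficients there. \citet{BDR}, henceforth CFMVV, combine these restrictions with the local Gaussian representation of \citet{CFL} to model two outcomes jointly. Their main result, Theorem 5.1, is a functional central limit theorem (FCLT) and a bootstrap FCLT for the estimated conditional joint distribution, uniformly in the thresholds and the covariates.

That theorem does not say how accurate the approximations are. The question matters because a confidence band for a sorting effect, for example, rests on a continuum of bivariate probits. We show that, up to logarithms, the Gaussian approximation to this continuum is as accurate as the normal approximation to one sample proportion. We keep the estimator of CFMVV and drop their conditions on the supports and densities of the outcomes. The bounds hold in finite samples, uniformly over a class of data generating processes.

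The general results that we know of give much slower rates, even without covariates. In that case BDR reduces, away from the tails, to the bivariate empirical distribution function. The rate $n^{-1/2}\log n$ of \citet{KMT} is for one outcome, and the rate $n^{-1/2}\log^2 n$ of \citet{Tusnady} is for the uniform law on the square, which corresponds to independent outcomes. Ignoring logarithms, \citet{Borisov} obtained $n^{-1/(4q-2)}$ for an arbitrary law on $\R^q$, which is $n^{-1/6}$ for two outcomes. \citet{Massart} and \citet{Rio94} obtained $n^{-1/(2q)}$ for uniform or regular densities, and \citet{Rio96} a dimension-free exponent below $1/2$ for the uniform law. When such results are applied to regression scores, the covariates count towards the dimension. \citet{CY} improve Rio's 1994 exponent for Lipschitz classes, but the BDR scores are discontinuous in the outcomes. \citet{CFS} give strong approximations for nonparametric partitioning estimators, including DR with one outcome.

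An alternative is to approximate only the supremum of the process. This gives the rate $n^{-1/6}$ in \citet{CCK14} and $n^{-1/4}$ in \citet{CCKK}. \citet{CCK23} reach $n^{-1/2}$ when the correlation matrix has eigenvalues bounded away from zero. That condition fails on a fine grid of thresholds of a continuous outcome.

Our proof combines three existing ideas. The first is the coupling of \citet{EMZ}. They embed each summand in a continuous martingale, and replace the square root of the total instantaneous covariance by the square root of its mean. They measure the error in Euclidean norm, so their bound grows like the square root of the dimension. The second is the matrix Bernstein inequality \citep{Tropp}. We use it to show that the two square roots are close in \emph{operator} norm, however ill-conditioned the covariance is. The error in any fixed direction then depends only logarithmically on the dimension. The third is the dyadic factorization of orthants used in discrepancy theory \citep{MNT}. It turns the directional bound into a bound for the whole process. The operator norm estimate also compares the bootstrap covariance with the population covariance.

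Section \ref{s:model} sets out the model and Section \ref{s:functionals} the functionals. Section \ref{s:estimation} describes the estimator and the bootstrap. Section \ref{s:theory} states the results, and Section \ref{s:conclusion} records what remains open. All proofs are in the Appendix.

\section{Bivariate Distribution Regression}\label{s:model}

Let $Y$ and $W$ be real outcomes. Let $X$ be a vector of $d_x$ covariates with values in a set $\mX$ and first component equal to one. The BDR model is
\begin{equation}\label{eq:model}
F_{Y,W\mid X}(y,w\mid x)=\Phi_2(x'\mu_y,x'\nu_w;g(x'\delta_{yw})),\qquad y\in\mY,\ w\in\mW,
\end{equation}
with marginals $\Phi(x'\mu_y)$ and $\Phi(x'\nu_w)$. Here $\Phi$ and $\Phi_2(\cdot,\cdot;\rho)$ are the standard univariate and bivariate normal distribution functions, with densities $\phi$ and $\phi_2$. The known link $g:\R\to(-1,1)$ is infinitely differentiable with derivative $\dot g>0$, as is the case for $g=\tanh$.

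The sets of thresholds $\mY,\mW\subset\R$ are arbitrary. Leading choices are $\R$ for a continuous outcome, and the support without its largest point for a finitely supported one. We write $t=(y,w)$ and let $t$ range over $\mT:=(\mY\cup\{\infty\})\times(\mW\cup\{\infty\})$, so that the marginals are included.

Fix $\underline y\le\bar y$ in $\mY$. Let $\bar\mY:=\mY\cap[\underline y,\bar y]$, and let $\bar y_y$ be the point of $\bar\mY$ nearest to $y$. Define $\bar\mW$ and $\bar w_w$ in the same way. The tail restrictions of CFMVV are
\begin{equation}\label{eq:tails}
\begin{gathered}
x'\mu_y=x'\mu_{\bar y_y}+(y-\bar y_y)\alpha^Y_\pm,\qquad
x'\nu_w=x'\nu_{\bar w_w}+(w-\bar w_w)\alpha^W_\pm,\\
\delta_{yw}=\delta_{\bar y_y\bar w_w},
\end{gathered}
\end{equation}
with one positive scale for each nonempty tail, upper ($+$) or lower ($-$). They impose nothing when $\mY=\bar\mY$ and $\mW=\bar\mW$.

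\section{Functionals of Interest}\label{s:functionals}

There are two groups, marked by a superscript $d\in\{0,1\}$. For $j,k,l,m\in\{0,1\}$, the conditional and unconditional counterfactual distributions are
\begin{equation}\label{eq:counter}
F^{(jkl)}_{tx}:=\Phi_2(x'\mu^j_y,x'\nu^k_w;g(x'\delta^l_{yw})),\qquad
F^{(jklm)}_{t}:=\int F^{(jkl)}_{tx}\,\dd F_X^m(x),
\end{equation}
where $F_X^m$ is the distribution of the covariates in group $m$. The composition, sorting and marginal effects of CFMVV are differences of two such terms. For instance, the sorting effect is $F_t^{(1110)}-F_t^{(1100)}$. An entry of a transition matrix is a signed sum of four terms, and an entry of its decomposition is a signed sum of eight.

\section{Estimation}\label{s:estimation}

It is convenient to define the estimator at any probability measure $Q$ on $\R^2\times\mX$. Write $Qf:=\int f\,\dd Q$, $I_y:=2\cdot1(Y\le y)-1$ and $J_w:=2\cdot1(W\le w)-1$. Fix a compact set $\mD\subset\R^{d_x}$ and one auxiliary threshold $y_0$ or $w_0$ in each nonempty tail, as in the asymptotic analysis of CFMVV.

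\begin{algorithm}[BDR Estimator at $Q$]\label{alg:bdr}\hfill
\begin{enumerate}
\item For $y\in\bar\mY$, let $\mu_y(Q)$ maximize $Q\log\Phi(I_yX'\mu)$ over $\mu\in\R^{d_x}$. Obtain $\nu_w(Q)$, $w\in\bar\mW$, in the same way.
\item For each nonempty tail of $\mY$, let its scale maximize
\[
Q\log\Phi\big(I_{y_0}\{X'\mu+(y_0-\bar y_{y_0})\alpha\}\big)
\]
over $\alpha\in\R$, at $\mu=\mu_{\bar y_{y_0}}(Q)$. Do the same for $\mW$.
\item For $(y,w)\in\bar\mY\times\bar\mW$, let $\delta_{yw}(Q)$ maximize
\[
Q\log\Phi_2\big(I_yX'\mu,J_wX'\nu;I_yJ_w\,g(X'\delta)\big)
\]
over $\delta\in\mD$, at $(\mu,\nu)=(\mu_y(Q),\nu_w(Q))$.
\item Extend the coefficients to the tails by \eqref{eq:tails}.
\end{enumerate}
\end{algorithm}

If a maximizer is not unique or does not exist, a value is assigned by a fixed rule that depends only on the criterion. For a pair $Q=(Q^0,Q^1)$, plugging these coefficients and the covariate distribution under $Q^m$ into \eqref{eq:counter} defines $F^{(jkl)}_{tx}(Q)$ and $F^{(jklm)}_t(Q)$. The estimators $\hat F^{(jkl)}_{tx}$, $\hat F^{(jklm)}_t$ and $\hat F^m_X$ take $Q^d$ to be the empirical measure of the sample from group $d$.

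\subsection{Inference}
A bootstrap draw applies the same map to reweighted samples.

\begin{algorithm}[Bootstrap Draw]\hfill
\begin{enumerate}
\item In each group, draw weights as in Assumption \ref{ass:boot}. Let $Q^d$ give each observation a mass proportional to its weight, or equal masses if all the weights vanish.
\item Run Algorithm \ref{alg:bdr} at $Q^0$ and $Q^1$ to obtain $\hat F^{(jkl)*}_{tx}$, $\hat F^{(jklm)*}_t$ and $\hat F^{m*}_X$.\footnote{The criterion for $\delta$ thus uses the bootstrap draws of the marginal coefficients. Algorithm 2 of CFMVV displays the original estimates at this point. The draws are needed to reproduce the off-diagonal blocks of the Hessian in their Lemma 5.1.}
\end{enumerate}
\end{algorithm}

\section{Asymptotic Theory}\label{s:theory}

Fix a constant $K\ge2$. Let $n:=n_0+n_1$ be the total sample size and $p_d:=n_d/n$.

\begin{assumption}[Model and Sampling]\label{ass:model}
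For $d\in\{0,1\}$: (1) The sample from group $d$ consists of $n_d$ independent draws of $(Y,W,X)$ from a law $P^d$. The two samples are independent, and $p_d\ge1/K$. (2) $P^d$ satisfies \eqref{eq:model} and \eqref{eq:tails}. (3) $\|x\|\le K$ on $\mX$, and the eigenvalues of $P^d[XX']$ are at least $1/K$. (4) For $(y,w)\in\bar\mY\times\bar\mW$, we have $\|\mu^d_y\|\le K$ and $\|\nu^d_w\|\le K$, and $\mD$ contains the ball of radius $1/K$ around $\delta^d_{yw}$. Also, $\|\delta\|\le K$ on $\mD$. (5) The tail scales and the distances $|y_0-\bar y_{y_0}|$ and $|w_0-\bar w_{w_0}|$ lie in $[1/K,K]$.
\end{assumption}

Given the intercept and the smooth link, Assumption 5.1 of CFMVV implies Assumption \ref{ass:model} for some $K$. Indeed, their Hessian condition makes $P^d[XX']$ nonsingular, and their coefficients either take finitely many values or are continuous on a compact set. Assumption \ref{ass:model} also allows mixed and singular outcome distributions.

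\begin{assumption}[Bootstrap Weights]\label{ass:boot}
The weights are independent of the data and across groups. In each group they are either (a) the multinomial counts of the empirical bootstrap, or (b) independent copies of a variable $\omega\ge0$ with $\Ep\omega=\Var(\omega)=1$ and $\Ep e^{\omega/K}\le2$.
\end{assumption}

Case (b) includes the Bayesian bootstrap. CFMVV allow general exchangeable weights. Their variance may approach one arbitrarily slowly, so a rate requires some restriction.

Throughout, $a>0$ is arbitrary. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $a$, $K$, $g$ and the dimensions of the variables, and may change from line to line. The probability space is enlarged by independent uniform variables when needed. Outer probabilities are understood where measurability is an issue.

The first result concerns empirical processes and does not use the model. Let $O=(U,X)$ have any law $P$ on $\R^{d_u}\times\R^{d_x}$ with $\|X\|\le K$. Let $\mE$ consist of the functions
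\[
\frac{\cos(\pi\kappa'x/(2K))}{(1+\|\kappa\|)^{d_x}},\qquad
\frac{\sin(\pi\kappa'x/(2K))}{(1+\|\kappa\|)^{d_x}},\qquad \kappa\in\mathbb Z^{d_x}.
\]
A \emph{generator of order $q$} is a function $1(u\le u^0)e(x)$, where $e\in\mE$ and $u^0\in(\R\cup\{\infty\})^{d_u}$ has at most $q$ finite coordinates. Let $\mG_q$ be the set of pointwise limits of sequences of absolutely convex combinations of these generators. Suppose that the partial derivatives of a function $h$ of orders $0,\dots,2d_x+1$ are bounded by one on $[-2K,2K]^{d_x}$. Then, as a function on $\{\|x\|\le K\}$,
\begin{equation}\label{eq:smooth}
1(u\le u^0)h(x)\in C\mG_q .
\end{equation}
To see this, multiply $h$ by a smooth cutoff and expand it in a Fourier series on that cube. The coefficients are at most $C(1+\|\kappa\|)^{-2d_x-1}$, so the coefficients with respect to $\mE$ are absolutely summable.

For $n\ge2$ independent copies of $O$, let $P_n$ be the empirical measure and $P_n^*$ its reweighted version. Put $\G_n:=\sqrt n(P_n-P)$ and $\G_n^*:=\sqrt n(P_n^*-P_n)$. Write $\|\cdot\|_{\mG}$ for the supremum norm over a class $\mG$.

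\begin{lemma}[Strong Approximation of $\G_n$ and $\G_n^*$]\label{lem:kmt}
(i) There is a $P$-Brownian bridge $\G$ such that, with probability at least $1-Cn^{-a}$,
\[
\|\G_n-\G\|_{\mG_q}\le Cn^{-1/2}(\log n)^{q+5/2},\qquad q=0,\dots,d_u.
\]
(ii) Under Assumption \ref{ass:boot}, there is a $P$-Brownian bridge $\G^*$, independent of the data, such that, with probability at least $1-Cn^{-a}$,
\[
\|\G^*_n-\G^*\|_{\mG_q}\le Cn^{-1/2}(\log n)^{q+7/2},\qquad q=0,\dots,d_u.
\]
\end{lemma}

\begin{remark}
The constant function belongs to $\mE$. Part (i) therefore approximates the empirical distribution function process of any law on $\R^q$ at rate $n^{-1/2}(\log n)^{q+5/2}$, with a constant that depends only on $q$ and $a$. We know of no earlier bound with exponent $1/2$ for an arbitrary law when $q\ge2$. The product structure of orthants is essential. For Euclidean balls and $q\ge2$, the exponent $1/2$ is unattainable \citep{Beck}.
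\end{remark}

We apply Lemma \ref{lem:kmt} in each group, with $U$ consisting of $Y$, $W$ and the last $d_x-1$ covariates.

For $t\in\mT$, let $\theta_t^d$ be the finite vector of coefficients that determine \eqref{eq:model} at $t$ in group $d$. It lists $\mu^d_{\bar y_y}$, $\nu^d_{\bar w_w}$ and $\delta^d_{\bar y_y\bar w_w}$, followed by the scales of the tails, if any, that contain $y$ or $w$. Blocks that play no role at an infinite threshold are omitted. Let $S_t(\theta)$ stack the scores of the corresponding criteria in Algorithm \ref{alg:bdr}, each taken with respect to the block over which it is maximized. Define
\[
H_t^d:=P^d[\partial_{\theta'}S_t(\theta^d_t)],\qquad \psi^d_t:=-(H^d_t)^{-1}S_t(\theta^d_t).
\]
Fix $(j,k,l,m)$, and let $\dot F^d_{tx}$ be the row gradient of $F^{(jkl)}_{tx}$ with respect to $\theta^d_t$. The influence functions are
\[
\varphi^d_{tx}:=\dot F^d_{tx}\psi^d_t,\qquad
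\varphi^d_t:=\Big(\int\dot F^d_{tx}\,\dd F_X^m(x)\Big)\psi^d_t+1(d=m)F^{(jkl)}_{tX}.
\]

\begin{lemma}[Expansion with Quadratic Remainder]\label{lem:exp}
Under Assumption \ref{ass:model}, $\varphi^d_{tx}$ and $\varphi^d_t$ belong to $C\mG_2$, and $x\mapsto F^{(jkl)}_{tx}$ belongs to $C\mG_0$. If $\eta:=\max_d\|Q^d-P^d\|_{\mG_2}\le c$, then for all $t\in\mT$ and $x\in\mX$,
\begin{align*}
\Big|F^{(jkl)}_{tx}(Q)-F^{(jkl)}_{tx}-\sum_d(Q^d-P^d)\varphi^d_{tx}\Big|&\le C\eta^2,\\
\Big|F^{(jklm)}_{t}(Q)-F^{(jklm)}_{t}-\sum_d(Q^d-P^d)\varphi^d_{t}\Big|&\le C\eta^2 .
\end{align*}
\end{lemma}

Let $\mF$ consist of the functions $x\mapsto F^{(jkl)}_{tx}$ and the indicators of rectangles. These are the functions that CFMVV require their index class to contain. The processes in their theorem are
\[
\hat Z^{(jkl)}_{tx}:=\sqrt n\big(\hat F^{(jkl)}_{tx}-F^{(jkl)}_{tx}\big),\qquad
\hat G^m_X(f):=\sqrt n\int f\,\dd(\hat F^m_X-F^m_X),\quad f\in\mF.
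\]
The bootstrap versions $\hat Z^{(jkl)*}_{tx}$ and $\hat G^{m*}_X(f)$ are centered at the estimates. For independent $P^d$-Brownian bridges $\G^d$, let
\begin{equation}\label{eq:limit}
Z^{(jkl)}_{tx}:=\sum_dp_d^{-1/2}\G^d\varphi^d_{tx},\quad
G^m_X(f):=p_m^{-1/2}\G^mf,\quad
Z^{(jklm)}_{t}:=\sum_dp_d^{-1/2}\G^d\varphi^d_{t}.
\end{equation}
These are the Gaussian limits, evaluated at the actual sample shares.\footnote{CFMVV display the factor $\sqrt{p_d}$. Since $\sqrt n=p_d^{-1/2}\sqrt{n_d}$, it should be $p_d^{-1/2}$.} Finally, put
\[
r_n:=n^{-1/2}(\log n)^{9/2}.
\]

\begin{theorem}[Strong and Bootstrap Approximation for $\hat F^{(jkl)}_{tx}$ and $\hat G^m_X(f)$]\label{thm:main}
Let Assumption \ref{ass:model} hold. (i) The bridges in \eqref{eq:limit} can be constructed so that, with probability at least $1-Cn^{-a}$, for all $j,k,l,m\in\{0,1\}$,
\begin{align*}
\sup_{t\in\mT,\,x\in\mX}\big|\hat Z^{(jkl)}_{tx}-Z^{(jkl)}_{tx}\big|&\le Cr_n,\\
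\sup_{f\in\mF}\big|\hat G^m_X(f)-G^m_X(f)\big|&\le Cn^{-1/2}(\log n)^{d_x+3/2}.
\end{align*}
(ii) Let Assumption \ref{ass:boot} hold as well. There is a copy $(Z^*,G_X^*)$ of the processes \eqref{eq:limit}, independent of the data, such that, with probability at least $1-Cn^{-a}$, for all $j,k,l,m\in\{0,1\}$,
\begin{align*}
\sup_{t\in\mT,\,x\in\mX}\big|\hat Z^{(jkl)*}_{tx}-Z^{(jkl)*}_{tx}\big|&\le Cr_n\log n,\\
\sup_{f\in\mF}\big|\hat G^{m*}_X(f)-G^{m*}_X(f)\big|&\le Cn^{-1/2}(\log n)^{d_x+5/2}.
\end{align*}
\end{theorem}

When the sample shares converge, Theorem \ref{thm:main} implies the FCLT and, for these weights, the bootstrap FCLT. The same bridges serve for the unconditional distributions.

\begin{corollary}[Strong and Bootstrap Approximation for $\hat F^{(jklm)}_t$]\label{cor:counter}
In parts (i) and (ii) of Theorem \ref{thm:main}, respectively, we also have, with probability at least $1-Cn^{-a}$,
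\begin{align*}
\sup_{t\in\mT}\big|\sqrt n\big(\hat F^{(jklm)}_t-F^{(jklm)}_t\big)-Z^{(jklm)}_t\big|&\le Cr_n,\\
\sup_{t\in\mT}\big|\sqrt n\big(\hat F^{(jklm)*}_t-\hat F^{(jklm)}_t\big)-Z^{(jklm)*}_t\big|&\le Cr_n\log n.
\end{align*}
\end{corollary}

To show that the power of $n$ is optimal we use the bounded Lipschitz distance, in which CFMVV define bootstrap validity. Let $\mathrm{BL}_1$ be the set of functions $\ell^\infty(\mY\times\mW\times\mX)\to[0,1]$ with Lipschitz constant at most one.

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let Assumption \ref{ass:model} hold with $\mY=\mW=\R$. Suppose that, in group $0$, $Y$ has a continuous distribution and $\pi_0:=P^0(\underline y<Y\le\bar y)>0$. Then
\[
c_0\,n^{-1/2}\le\sup_{h\in\mathrm{BL}_1}\big|\Ep h(\hat Z^{(000)})-\Ep h(Z^{(000)})\big|\le Cn^{-1/2}(\log n)^{9/2},
\]
where $c_0>0$ depends only on $\pi_0$, $K$ and $d_x$.
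\end{theorem}

We turn to confidence bands. Let $\{\Delta_s:s\in\mS\}$ be any family in which each $\Delta_s$ is a linear combination of at most $K$ of the quantities \eqref{eq:counter}, with coefficients in $[-K,K]$. For $K\ge8$ this covers all the objects in Section \ref{s:functionals}. Let $\hat\Delta_s$, $\hat\Delta^*_s$ and $Z_s$ be the same combinations of the estimators, the bootstrap draws and the Gaussian processes, and put $\sigma_s^2:=\Var(Z_s)$.

Let $\hat\sigma_s$ be the conditional interquartile range of $\sqrt n(\hat\Delta^*_s-\hat\Delta_s)$ divided by that of $N(0,1)$. This is the scale behind the standard errors that CFMVV report. Because $\sigma_s$ can vanish in the tails, we fix a floor $\sigma_0>0$ and set $\hat\varsigma_s:=\max(\hat\sigma_s,\sigma_0)$. For $\gamma\in(0,1)$, let $\hat c$ be the conditional $(1-\gamma)$-quantile of $\sup_s\sqrt n|\hat\Delta^*_s-\hat\Delta_s|/\hat\varsigma_s$.

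\begin{corollary}[Coverage Error of Uniform Bands]\label{cor:bands}
Let Assumptions \ref{ass:model} and \ref{ass:boot} hold, and suppose that $\sup_s\sigma_s\ge1/K$. Then
\[
\Big|\Pr\Big(|\hat\Delta_s-\Delta_s|\le\hat c\,\hat\varsigma_s/\sqrt n\ \text{ for all }s\in\mS\Big)-(1-\gamma)\Big|\le Cn^{-1/2}(\log n)^6,
\]
where $C$ depends only on $K$, $d_x$, $g$, $\gamma$ and $\sigma_0$.
\end{corollary}

\section{Conclusion}\label{s:conclusion}

The Gaussian and bootstrap approximations for BDR are accurate to order $n^{-1/2}$ up to logarithms, for any fixed number of covariates. For continuous outcomes, this order is exact for the Gaussian approximation. We have not determined the best power of the logarithm. Our powers are not sharp in general, since for $q=1$ Lemma \ref{lem:kmt} loses a factor $(\log n)^{5/2}$ against \citet{KMT}. We have also kept the tail restrictions of CFMVV, and we give no rate for exchangeable weights outside Assumption \ref{ass:boot}.

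\appendix

\section{Proofs}

\subsection{Notation and Auxiliary Results for Lemma \ref{lem:kmt}}

Call an event \emph{likely} if its probability is at least $1-Cn^{-a}$. By enlarging $C$, we may assume that $n$ is large when proving that an event is likely. For matrices, $\|\cdot\|$ is the operator norm, and $A+\lambda$ means $A+\lambda I$.

A suitably measurable class $\mH$ is of \emph{VC type with bound $b$} if its members are bounded by $b$ and, for every probability measure $Q$ and $\epsilon\in(0,1]$, it is covered by $(C/\epsilon)^C$ balls of radius $\epsilon b$ in $L^2(Q)$. Sums and products of two such classes are again of VC type. We use three standard facts.

\begin{itemize}
\item[(F1)] Let $\mH$ be of VC type with bound $b\in[1,n]$. Let $Pf^2\le\sigma^2$ on $\mH$, where $n^{-1/2}\le\sigma\le b$. Then it is likely that
\[
\|\G_n\|_\mH\le C\big(\sigma\sqrt{\log n}+bn^{-1/2}\log n\big),\qquad\|\G\|_\mH\le C\sigma\sqrt{\log n}.
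\]
The first bound combines Proposition 2.1 of \citet{GG} with the inequality of \citet{Talagrand}. The second combines Dudley's entropy bound with Borell's inequality \citep[Corollary 2.2.8 and Proposition A.2.1]{VW}.

\item[(F2)] Let $(\xi,\zeta)$ be random elements of Polish spaces, and let $\tilde\xi$ have the law of $\xi$. There is a measurable function $\tilde\zeta$ of $\tilde\xi$ and an independent uniform variable such that $(\tilde\xi,\tilde\zeta)$ has the law of $(\xi,\zeta)$ \citep[Theorem 6.10]{Kallenberg}.

\item[(F3)] Let $\Xi_i$ be independent, centered, symmetric $N\times N$ matrices with $\|\Xi_i\|\le b$ and $\|\sum_i\Ep\Xi_i^2\|\le\sigma^2$. Then \citep[Theorem 1.4]{Tropp}
\[
\Pr\Big(\Big\|\sum_i\Xi_i\Big\|\ge z\Big)\le2N\exp\Big(-\frac{z^2/2}{\sigma^2+bz/3}\Big).
\]
\end{itemize}

In the next two lemmas $n\ge2$ and the constants are absolute.

\begin{lemma}[Square Roots of Sample Covariances]\label{lem:root}
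Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\R^N$ with $\|\xi_i\|\le1$. Put $A:=\sum_i\xi_i\xi_i'$ and $\bar A:=\Ep A$. For $L\ge\log(2nN)$, with probability at least $1-e^{-3L}$,
\[
\|A^{1/2}-\bar A^{1/2}\|\le C\sqrt L\log n .
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, let
\[
E_\lambda:=(\bar A+\lambda)^{-1/2}(A-\bar A)(\bar A+\lambda)^{-1/2}=\sum_i(\chi_i\chi_i'-\Ep\chi_i\chi_i'),
\]
where $\chi_i:=(\bar A+\lambda)^{-1/2}\xi_i$. We have $\|\chi_i\|^2\le1/\lambda$ and $\sum_i\Ep\chi_i\chi_i'\preceq I$. Hence (F3) applies with $b=\sigma^2=1/\lambda$. For $\lambda\ge\lambda_0:=64L$, the choice $z=4\sqrt{L/\lambda}\le1/2$ gives
\[
\Pr\big(\|E_\lambda\|\ge4\sqrt{L/\lambda}\big)\le2Ne^{-6L}.
\]
Take a union bound over the values $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ not exceeding $n^2$. There are at most $2n$ of them, and $4nNe^{-6L}\le e^{-3L}$. The norm $\|E_\lambda\|$ is the smallest $\epsilon$ with $\pm(A-\bar A)\preceq\epsilon(\bar A+\lambda)$, so it is nonincreasing in $\lambda$. Thus, with probability at least $1-e^{-3L}$,
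\begin{equation}\label{eq:E}
\|E_\lambda\|\le\min\big(1/2,\ 4\sqrt{2L/\lambda}\big)\qquad\text{for all }\lambda_0\le\lambda\le n^2.
\end{equation}

The identity $\sqrt z=\pi^{-1}\int_0^\infty z(z+\lambda)^{-1}\lambda^{-1/2}\dd\lambda$, valid for $z\ge0$, gives
\[
A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty D_\lambda\,\lambda^{-1/2}\,\dd\lambda,\qquad
D_\lambda:=A(A+\lambda)^{-1}-\bar A(\bar A+\lambda)^{-1}.
\]
Both terms of $D_\lambda$ lie between $0$ and $\min(1,n/\lambda)I$, so $\|D_\lambda\|\le\min(1,n/\lambda)$. Moreover,
\[
D_\lambda=\lambda(\bar A+\lambda)^{-1/2}\big\{I-(I+E_\lambda)^{-1}\big\}(\bar A+\lambda)^{-1/2},
\]
so $\|D_\lambda\|\le2\|E_\lambda\|$ whenever $\|E_\lambda\|\le1/2$. On the event \eqref{eq:E} we obtain
\[
\pi\|A^{1/2}-\bar A^{1/2}\|\le\int_0^{\lambda_0}\frac{\dd\lambda}{\sqrt\lambda}+\int_1^{n^2}\frac{8\sqrt{2L}}{\lambda}\,\dd\lambda+\int_{n^2}^\infty\frac{n\,\dd\lambda}{\lambda^{3/2}}\le C\sqrt L\log n.\qedhere
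\]
\end{proof}

\begin{lemma}[Directional Gaussian Coupling]\label{lem:couple}
Let $V_1,\dots,V_n$ be independent centered random vectors in $\R^N$, each taking finitely many values, with $\|V_i\|\le1$. Put $S:=\sum_iV_i$. There is a coupling of $S$ with $G\sim N(0,\Var(S))$ such that, for every fixed $b\in\R^N$ and every $L\ge\log(2nN)$,
\[
\Pr\big(|b'(S-G)|>C\|b\|L^{3/2}\log n\big)\le Ce^{-L}.
\]
\end{lemma}

\begin{proof}
\textsc{Step 1.} (Embedding one summand). We use successive two-point embeddings, in the manner of \citet{Dubins}. Let $V$ be one of the summands. List the distinct values that it takes with positive probability as $v_1,\dots,v_R$, in order of nonincreasing norm. Put
\[
m_r:=\Ep[V\mid V\in\{v_r,\dots,v_R\}],
\]
so that $m_1=0$ and $m_R=v_R$. For $r<R$, the point $v_r$ is extreme in a Euclidean ball that contains $v_{r+1},\dots,v_R$. Hence $v_r\ne m_{r+1}$. The point $m_r$ is the convex combination of $v_r$ and $m_{r+1}$ that puts weight $\Pr(V=v_r\mid V\in\{v_r,\dots,v_R\})$ on $v_r$.

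Start a process $M$ at $m_1$. From $m_r$, $r<R$, let it move along the segment $[v_r,m_{r+1}]$ as a unit-variance Brownian motion until it hits an endpoint. It stops if it hits $v_r$ and otherwise begins stage $r+1$, stopping in any case at $m_R$. Let $\tau$ be the total duration. The Brownian exit probabilities are the weights above, so $M_\tau$ has the law of $V$. Also,
\[
M_s=\int_0^s\xi_z\,\dd\beta_z,\qquad\|\xi_s\|=1(s\le\tau)\ \ (s>0),\qquad\|M_s\|\le1,
\]
where $\beta$ is a scalar Brownian motion and $\xi$ is predictable. The process $\|M_s\|^2-\min(s,\tau)$ is a martingale. Hence the conditional mean of $(\tau-s)_+$ given the past at time $s$ is at most one. Markov's inequality gives $\Pr(\tau>s+2)\le\Pr(\tau>s)/2$, and therefore
\begin{equation}\label{eq:tau}
\Pr(\tau>s)\le2e^{-s/3}.
\end{equation}

\textsc{Step 2.} (The coupling). This step follows \citet{EMZ}. Embed the summands independently, and put
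\[
S_s:=\sum_iM_{is},\qquad A_s:=\sum_i\xi_{is}\xi_{is}',\qquad\bar A_s:=\Ep A_s.
\]
The martingale $S_s$ has quadratic covariation $\int_0^sA_z\,\dd z$, and $S_\infty$ has the law of $S$. Let $\Pi_s$ be the orthogonal projection onto the range of $A_s$, and let $\tilde B$ be an independent Brownian motion in $\R^N$. With $+$ denoting the pseudoinverse, define
\[
B_s:=\int_0^s(A_z^{1/2})^+\,\dd S_z+\int_0^s(I-\Pi_z)\,\dd\tilde B_z.
\]
By L\'evy's characterization, $B$ is a standard Brownian motion in $\R^N$. Since $\int(I-\Pi_s)\,\dd S_s$ has zero quadratic variation, $S_\infty=\int_0^\infty A_s^{1/2}\,\dd B_s$. Set
\[
G:=\int_0^\infty\bar A_s^{1/2}\,\dd B_s.
\]
The integrand is deterministic, so $G$ is centered Gaussian with covariance $\int_0^\infty\bar A_s\,\dd s=\Var(S)$.

\textsc{Step 3.} (The error). The variable $b'(S_\infty-G)$ is the terminal value of a continuous martingale that starts at zero. Its total quadratic variation is at most $\|b\|^2\Lambda$, where
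\[
\Lambda:=\int_0^\infty\rho_s\,\dd s,\qquad\rho_s:=\|A_s^{1/2}-\bar A_s^{1/2}\|^2\le\max(\|A_s\|,\|\bar A_s\|).
\]
Thus $\rho_s\le n$, and $\Ep\rho_s\le2\,\tr\bar A_s\le4ne^{-s/3}$ by \eqref{eq:tau}. For each fixed $s$, the vectors $\xi_{is}$ are independent across $i$. Lemma \ref{lem:root} therefore gives $\rho_s\le\bar\rho:=CL\log^2n$ with probability at least $1-e^{-3L}$. Splitting the integral at $s=9L$,
\[
\Ep(\Lambda-9L\bar\rho)_+\le9Lne^{-3L}+12ne^{-3L}\le Ce^{-L}.
\]
So $\Lambda\le\Lambda_0:=9L\bar\rho+1$ with probability at least $1-Ce^{-L}$. The exponential inequality for continuous martingales gives
\[
\Pr\big(|b'(S_\infty-G)|>\|b\|\sqrt{2L\Lambda_0},\ \Lambda\le\Lambda_0\big)\le2e^{-L}.
\]
Since $\sqrt{2L\Lambda_0}\le CL^{3/2}\log n$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kmt}}

The functions in $\mE$ are bounded by one, are uniformly Lipschitz, and satisfy $\sum_{e\in\mE}\|e\|_\infty^2\le C$. At most $C/\epsilon$ of them exceed $\epsilon$ in supremum norm. Since orthants form a VC class, the generators are of VC type with bound one. Hence each $\mG_q$ is Donsker \citep[Theorems 2.5.2, 2.10.2 and 2.10.3]{VW}. We take the bridge to have linear and $L^2(P)$-continuous paths \citep[Section 3.1]{Dudley}. Every supremum in the lemma then equals the supremum over the generators, and we work with those.

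\textsc{Step 1.} (A bootstrap maximal inequality). Let $\mH$ be of VC type with bound $2$, and let $Pf^2\le\sigma^2$ on $\mH$, where $n^{-1/2}\le\sigma\le2$. We claim that it is likely that
\begin{equation}\label{eq:bootmax}
\|\G_n^*\|_\mH\le C\big(\sigma\sqrt{\log n}+n^{-1/2}\log^2n\big).
\end{equation}
In case (a) of Assumption \ref{ass:boot}, (F1) applied to $\{f^2:f\in\mH\}$ shows that $\sup_\mH P_nf^2\le C(\sigma^2+n^{-1}\log n)$ is likely. The claim follows from (F1) applied conditionally on the data, with $P_n$ in place of $P$.

In case (b), let $\bar\omega$ be the mean weight. For a large enough constant $C_1$, a union bound and Bernstein's inequality show that the event
\begin{equation}\label{eq:weights}
\max_i\omega_i\le C_1\log n,\qquad|\bar\omega-1|\le C\sqrt{n^{-1}\log n}
\end{equation}
is likely. We have
\[
\G_n^*f=\bar\omega^{-1}n^{-1/2}\sum_i\omega_i\{f(O_i)-Pf\}-\G_nf.
\]
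Apply (F1) to $\mH$ and to the functions $\omega1(\omega\le C_1\log n)(f-Pf)$ of $(\omega,O)$. The latter have mean zero, variance at most $2\sigma^2$ and bound $C\log n$. This proves \eqref{eq:bootmax}.

\textsc{Step 2.} (Discretization). Let $M:=\lceil\log_2n\rceil$, let $F_r$ be the distribution function of $U_r$, and define
\[
\iota_r(z):=\max\big(1,\lceil2^MF_r(z)\rceil\big)\in\{1,\dots,2^M\}.
\]
The event $\{\iota_r(U_r)\le\iota_r(z)\}=\{F_r(U_r)\le2^{-M}\iota_r(z)\}$ contains $\{U_r\le z\}$. Its probability is at most $2^{-M}\iota_r(z)\le F_r(z)+1/n$, whether or not $U_r$ has atoms. The two events therefore differ by a set of probability at most $1/n$.

Let $x^\circ$ be $x$ rounded to the lattice $n^{-1}\mathbb Z^{d_x}$. Let $\mE_n\subset\mE$ consist of the functions with $\|\kappa\|\le n$; the others are bounded by $1/n$. For a generator $f=1(u\le u^0)e(x)$, let $J$ be the set of finite coordinates of $u^0$ and put
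\[
f^\circ(u,x):=1(e\in\mE_n)\,e(x^\circ)\prod_{r\in J}1\{\iota_r(u_r)\le\iota_r(u^0_r)\}.
\]
Then $P(f-f^\circ)^2\le C/n$. The differences $f-f^\circ$ are of VC type with bound $2$, with constants free of $n$ and $P$. By (F1) and \eqref{eq:bootmax}, for any $P$-Brownian bridge $\G$ it is likely that
\begin{equation}\label{eq:disc}
\sup_f\big\{|\G_n(f-f^\circ)|+|\G_n^*(f-f^\circ)|+|\G(f-f^\circ)|\big\}\le Cn^{-1/2}\log^2n.
\end{equation}

\textsc{Step 3.} (Factorization). Each point of $\{1,\dots,2^M\}$ lies in exactly $M+1$ dyadic intervals. Each initial segment is a disjoint union of at most $M+1$ of them. Define a vector $v(u,x)$ with coordinates
\[
c_1(M+1)^{-|J|/2}\,1\{(\iota_r(u_r))_{r\in J}\in R\}\,e(x^\circ).
\]
Here $J$ runs over the subsets of $\{1,\dots,d_u\}$, $R$ over the products of $|J|$ dyadic intervals, and $e$ over $\mE_n$. For empty $J$ the indicator equals one. Then
\[
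\|v\|^2\le c_1^2\,2^{d_u}\sum_{e\in\mE}\|e\|_\infty^2,
\]
and we choose the constant $c_1$ so that $\|v\|\le1/2$.

For a generator $f$ of order $q$, the product of indicators in $f^\circ$ is the sum of at most $(M+1)^{|J|}$ indicators of dyadic boxes. Hence
\begin{equation}\label{eq:factor}
f^\circ=b_f'v,\qquad\|b_f\|\le c_1^{-1}(M+1)^{|J|}\le C(\log n)^q .
\end{equation}
The function $v$ takes finitely many values. Its dimension $N$ and the number of distinct vectors $b_f$ are at most $n^C$.

\textsc{Step 4.} (Part (i)). Put
\[
v_i:=v(O_i),\qquad S:=\sum_i(v_i-Pv),\qquad\bar A:=n\Var(v_1).
\]
Lemma \ref{lem:couple} and (F2) provide a vector $G\sim N(0,\bar A)$ coupled with $S$. Adjoin the finitely many coordinates of $v$ to the index set of the bridge. A second use of (F2) gives a bridge $\G$ with $\sqrt n\,\G v=G$.

Take $L$ to be a large multiple of $\log n$ in Lemma \ref{lem:couple}. By a union bound over the vectors $b_f$, it is likely that, for all generators $f$,
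\[
|\G_nf^\circ-\G f^\circ|=n^{-1/2}|b_f'(S-G)|\le Cn^{-1/2}\|b_f\|(\log n)^{5/2}.
\]
Together with \eqref{eq:disc} and \eqref{eq:factor}, this proves (i).

\textsc{Step 5.} (Part (ii)). Let $\bar v:=P_nv$ and $\hat A:=\sum_i(v_i-\bar v)(v_i-\bar v)'$. We first define a vector $S^*$ to which Lemma \ref{lem:couple} applies conditionally on the data.

In case (a), let $S^*:=\sqrt n\,\G_n^*v$. Its conditional law is that of a sum of $n$ independent draws from the points $v_i-\bar v$.

In case (b), let $\omega_i^\circ:=\min(\lfloor n\omega_i\rfloor/n,\,C_1\log n)$, and let $\sigma_\circ$ be its standard deviation. For $C_1$ large, $\Ep(\omega_i-\omega_i^\circ)^2\le C/n^2$, so $|\sigma_\circ-1|\le C/n$. Let
\[
S^*:=\sigma_\circ^{-1}\sum_i(\omega_i^\circ-\Ep\omega_i^\circ)(v_i-\bar v).
\]
On the event \eqref{eq:weights}, $|\omega_i-\omega_i^\circ|\le1/n$ for all $i$. Since $\sum_i(v_i-\bar v)=0$, this implies $\|\sigma_\circ S^*-\bar\omega\sqrt n\,\G^*_nv\|\le1$. By \eqref{eq:bootmax}, $\sup_f|\G_n^*f^\circ|\le C\sqrt{\log n}$ is likely. Hence it is likely that, for all $f$,
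\begin{equation}\label{eq:b1}
|\sqrt n\,\G_n^*f^\circ-b_f'S^*|\le C(\|b_f\|+\log n).
\end{equation}
In case (a) the left side is zero.

In both cases, given the data, $S^*$ is distributed as a sum of $n$ independent, centered, finitely valued vectors of norm at most $C\log n$, and its covariance is $\hat A$. This conditional law depends only on $(v_1,\dots,v_n)$, which takes finitely many values. For each value, apply Lemma \ref{lem:couple} to the rescaled summands, write the Gaussian vector as $\hat A^{1/2}\zeta$ with $\zeta\sim N(0,I)$, and use (F2). The resulting $\zeta$ is standard normal given the data, and so is independent of them. As in Step 4, it is likely that, for all $f$,
\begin{equation}\label{eq:b2}
|b_f'(S^*-\hat A^{1/2}\zeta)|\le C\|b_f\|(\log n)^{7/2}.
\end{equation}

It remains to replace $\hat A$ by $\bar A$. Let $A:=\sum_i(v_i-Pv)(v_i-Pv)'$, so that $\Ep A=\bar A$ and $A-\hat A=SS'/n$. Operator monotonicity of the square root gives $\|A^{1/2}-\hat A^{1/2}\|\le\|S\|/\sqrt n$. Since $\Ep\|S\|\le\sqrt n$, the bounded differences inequality makes $\|S\|\le C\sqrt{n\log n}$ likely. With Lemma \ref{lem:root}, it is therefore likely that
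\[
\|\hat A^{1/2}-\bar A^{1/2}\|\le C(\log n)^{3/2}.
\]
Because $\zeta$ is independent of the data, a Gaussian tail bound and a union bound make it likely that, for all $f$,
\begin{equation}\label{eq:b3}
|b_f'(\hat A^{1/2}-\bar A^{1/2})\zeta|\le C\|b_f\|\log^2n.
\end{equation}
Use (F2), with a new uniform variable, to construct a bridge $\G^*$ with $\sqrt n\,\G^*v=\bar A^{1/2}\zeta$. It is independent of the data. Combining \eqref{eq:disc}--\eqref{eq:b3} proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:exp}}

All bounds below are uniform in $t$ and $x$. We omit the group index in Steps 1 and 2.

\textsc{Step 1.} (Localization). Each log-likelihood in Algorithm \ref{alg:bdr} is a linear combination of at most four indicators of orthants in $(Y,W)$. Its coefficients are infinitely differentiable in $x$ and in the parameters. By \eqref{eq:smooth}, when the parameters range over a fixed bounded set, the log-likelihoods and their parameter derivatives up to order three belong to $C\mG_2$. Their means under $Q$ and $P$ therefore differ by at most $C\eta$.

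Consider one criterion. Write $\ell(\vartheta,\varpi)$ for its log-likelihood, where $\vartheta$ is the block being estimated and $\varpi$ collects the blocks plugged in from step (1) of the algorithm, if any. Let $(\vartheta_0,\varpi_0)$ be the true values. Restrict $\vartheta$ to $\mD$ when it is $\delta$, and to the unit ball around $\vartheta_0$ otherwise.

The difference $P\ell(\vartheta_0,\varpi_0)-P\ell(\vartheta,\varpi_0)$ is a mean Kullback--Leibler divergence. By Pinsker's inequality, it is at least twice the mean squared change in the fitted $\Phi$ or $\Phi_2$. The derivative of that fitted value with respect to the relevant index is $\phi$ or $\dot g\phi_2$, which is at least $c$ on the range in question. Assumption \ref{ass:model}(3) and (5) then bound the difference below by $c\|\vartheta-\vartheta_0\|^2$. Consequently,
\begin{equation}\label{eq:sep}
Q\ell(\vartheta,\varpi)-Q\ell(\vartheta_0,\varpi)\le-c\|\vartheta-\vartheta_0\|^2+C\eta+C\|\varpi-\varpi_0\|
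\end{equation}
whenever $\|\varpi-\varpi_0\|\le1$.

The criteria for $\mu$, $\nu$ and $\alpha$ are concave in their own block. For small $\eta$, \eqref{eq:sep} first shows that maximizers in $\mu$ and $\nu$ exist and that all of them lie within $C\eta^{1/2}$ of the truth. It then gives the same for $\alpha$ with radius $C\eta^{1/4}$. For $\delta$, a maximizer exists by compactness. It lies within $C\eta^{1/4}$ of the truth by \eqref{eq:sep}, and is therefore interior. Hence $QS_t(\theta_t(Q))=0$.

\textsc{Step 2.} (Expansion of the coefficients). The matrix $H_t$ is bounded and block lower triangular. By the information equality, its diagonal blocks have the form $-P[h(X)XX']$ or, for the scales, $-P[h(X)]$, with $h\ge c$. So $\|H_t^{-1}\|\le C$, and the components of $\psi_t$ belong to $C\mG_2$.

Let $\Delta_t:=\theta_t(Q)-\theta_t$. Since $PS_t(\theta_t)=0$, Taylor's formula gives
\[
0=(Q-P)S_t(\theta_t)+H_t\Delta_t+O\big(\eta\|\Delta_t\|+\|\Delta_t\|^2\big).
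\]
By Step 1, $\|\Delta_t\|\le C\eta^{1/4}$. For small $\eta$ the display therefore yields $\|\Delta_t\|\le C\eta$, and then
\begin{equation}\label{eq:coef}
\|\Delta_t-(Q-P)\psi_t\|\le C\eta^2.
\end{equation}

\textsc{Step 3.} (Smoothness in the tails). Let $\Gamma(z_1,z_2,z_3):=\Phi_2(z_1,z_2;g(z_3))$, with $z_3$ in a bounded set. We have
\[
\partial_1\Gamma=\phi(z_1)\Phi(\varrho),\qquad
\varrho:=\frac{z_2-g(z_3)z_1}{\sqrt{1-g(z_3)^2}},\qquad
\partial_3\Gamma=\dot g(z_3)\,\partial_1\partial_2\Gamma.
\]
Each derivative of $\varrho$ is $O(1+|z_1|+|\varrho|)$. In a derivative of $\partial_1\Gamma$ it is always multiplied by a derivative of $\Phi$ at $\varrho$, which has Gaussian decay. Hence every partial derivative of $\Gamma$ that involves $\partial_1$ is $O(e^{-z_1^2/4})$. By symmetry, one that involves $\partial_2$ is $O(e^{-z_2^2/4})$. One that involves both is $O(e^{-(z_1^2+z_2^2)/8})$, and all partial derivatives are bounded.

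By \eqref{eq:tails}, $F^{(jkl)}_{tx}$ equals $\Gamma$ at
\[
z_1=x'\mu+(y-\bar y_y)\alpha^Y,\qquad z_2=x'\nu+(w-\bar w_w)\alpha^W,\qquad z_3=x'\delta.
\]
Let $x\in[-2K,2K]^{d_x}$, and let the coefficients lie within $1/(2K)$ of the truth. Then $|y-\bar y_y|\le C(1+|z_1|)$ and $|w-\bar w_w|\le C(1+|z_2|)$. These are the only unbounded factors that the chain rule produces, and they come with $\partial_1$ and $\partial_2$, respectively. So the derivatives of $F^{(jkl)}_{tx}$ of any fixed order, in $x$ and the coefficients, are bounded uniformly in $t$. The same holds at infinite thresholds, where $\Gamma$ reduces to $\Phi$ or to one.

By \eqref{eq:smooth}, $F^{(jkl)}_{tx}$ and the components of $\dot F^d_{tx}$ belong to $C\mG_0$ as functions of $x$. With Step 2, this gives $\varphi^d_{tx},\varphi^d_t\in C\mG_2$.

\textsc{Step 4.} (Conclusion). A second-order Taylor expansion, Step 3 and \eqref{eq:coef} give the first inequality of the lemma. Integrating it with respect to $Q^m$ gives
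\[
F_t^{(jklm)}(Q)-F_t^{(jklm)}=(Q^m-P^m)F^{(jkl)}_{tX}+\sum_d(Q^m\dot F^d_{tX})(Q^d-P^d)\psi^d_t+O(\eta^2).
\]
Both $(Q^m-P^m)\dot F^d_{tX}$ and $(Q^d-P^d)\psi_t^d$ are $O(\eta)$. Replacing $Q^m\dot F^d_{tX}$ by $P^m\dot F^d_{tX}$ thus costs $O(\eta^2)$, which proves the second inequality. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:counter}}

Let $P_n^d$ and $P_n^{d*}$ be the empirical and bootstrap measures in group $d$. Let $\G_n^d$ and $\G_n^{d*}$ be the corresponding processes, normalized by $\sqrt{n_d}$. Apply Lemma \ref{lem:kmt} to each group with independent auxiliary variables. This gives a pair of independent bridges $(\G^0,\G^1)$, and another pair $(\G^{0*},\G^{1*})$ that is independent of the data.

Recall that $n/K\le n_d\le n$. By (F1) and \eqref{eq:bootmax}, it is likely that
\[
\max_d\big\{\|P_n^d-P^d\|_{\mG_2}+\|P_n^{d*}-P^d\|_{\mG_2}\big\}\le C\sqrt{n^{-1}\log n}.
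\]
On this event, apply Lemma \ref{lem:exp} at $Q^d=P_n^d$. For the bootstrap, apply it also at $Q^d=P_n^{d*}$ and subtract. This gives, uniformly in $t$ and $x$,
\begin{align*}
\hat Z^{(jkl)}_{tx}&=\sum_dp_d^{-1/2}\G^d_n\varphi^d_{tx}+O(n^{-1/2}\log n),\\
\hat Z^{(jkl)*}_{tx}&=\sum_dp_d^{-1/2}\G^{d*}_n\varphi^d_{tx}+O(n^{-1/2}\log n).
\end{align*}
The unconditional processes satisfy the same expansions with $\varphi^d_t$. All these influence functions belong to $C\mG_2$. Lemma \ref{lem:kmt} with $q=2$ therefore gives the bounds $Cr_n$ and $Cr_n\log n$, in both the theorem and the corollary.

Finally, $\hat G^m_X(f)=p_m^{-1/2}\G^m_nf$ and $\hat G^{m*}_X(f)=p_m^{-1/2}\G^{m*}_nf$. The first covariate is constant, so on $\mX$ the indicator of a rectangle is a pointwise limit of signed sums of at most $2^{d_x-1}$ orthant indicators in the other covariates. With Lemma \ref{lem:exp}, this gives $\mF\subset C\mG_{d_x-1}$. Lemma \ref{lem:kmt} with $q=d_x-1$ gives the remaining bounds. \qed

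\subsection{Proof of Theorem \ref{thm:lower}}

The upper bound follows from Theorem \ref{thm:main}(i) with $a=1$. For the lower bound we omit the group superscripts. Let $R$ be a large integer, to be chosen below. Split $(\underline y,\bar y]$ into $Rn$ intervals $(y_{i-1},y_i]$, each with probability $\epsilon:=\pi_0/(Rn)$.

\textsc{Step 1.} (The Gaussian increments). Let $(y,\tilde y]$ be one of these intervals. Since $X'\mu_{\tilde y}\ge X'\mu_y$ almost surely, Assumption \ref{ass:model} gives
\[
\|\mu_{\tilde y}-\mu_y\|\le C\,\Ep|X'(\mu_{\tilde y}-\mu_y)|\le C\,\Ep[\Phi(X'\mu_{\tilde y})-\Phi(X'\mu_y)]=C\epsilon.
\]
The influence function at $t=(y,\infty)$ is $k_y(x,X)\{1(Y\le y)-\Phi(X'\mu_y)\}$, where
\[
k_y(x,X):=\phi(x'\mu_y)\,x'\Omega_y^{-1}X\,\frac{\phi(X'\mu_y)}{\Phi(X'\mu_y)\Phi(-X'\mu_y)}
\]
and $\Omega_y$ is the probit information matrix. This matrix is Lipschitz in $\mu_y$ and has eigenvalues in $[c,C]$. The increment of the influence function over $(y,\tilde y]$ is therefore
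\[
k_y(x,X)1(y<Y\le\tilde y)+O(\epsilon).
\]
Because $\|X\|\ge1$, we have $\int k_y(x,X)^2\,\dd F_X(x)\ge c\|\Omega_y^{-1}X\|^2\ge c$. Hence, for some $x\in\mX$, this mean-zero increment has standard deviation at least $c\sqrt\epsilon-C\epsilon$. For large $R$ this is at least $c\sqrt\epsilon$, with a smaller $c$.

Let $x_i$ be such a point for the $i$th interval. The influence function at $(y,w)$ converges in $L^2(P)$ to that at $(y,\infty)$ as $w\to\infty$. So there is a finite $w$ for which all $Rn$ increments
\[
Z_{(y_i,w)x_i}-Z_{(y_{i-1},w)x_i}
\]
have standard deviation at least $c\sqrt\epsilon$.

\textsc{Step 2.} (A test function). Define
\begin{align*}
L_i(z)&:=z_{(y_i,w)x_i}-z_{(y_{i-1},w)x_i}+\sqrt n\big(F_{(y_i,w)x_i}-F_{(y_{i-1},w)x_i}\big),\\
h(z)&:=\frac1{2Rn}\sum_{i=1}^{Rn}\min\big(|L_i(z)|,n^{-1/2}\big).
\end{align*}
Then $h\in\mathrm{BL}_1$. If $(y_{i-1},y_i]$ contains no observation of $Y$, the criteria in Algorithm \ref{alg:bdr} coincide at its two endpoints, and $L_i(\hat Z)=0$. At most $n$ intervals contain an observation, so
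\[
h(\hat Z)\le\frac{1}{2R\sqrt n}.
\]
On the other hand, $L_i(Z)$ is normal with standard deviation at least $c\sqrt\epsilon$, where we may take $c\le1$. Whatever its mean, $|L_i(Z)|\ge c\sqrt\epsilon/2$ with probability at least $1/2$. Since $\sqrt\epsilon\le n^{-1/2}$,
\[
\Ep h(Z)\ge\frac c8\sqrt{\frac{\pi_0}{Rn}}.
\]
Taking $R$ to be a sufficiently large multiple of $1/\pi_0$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:bands}}

Constants may now depend on $\gamma$ and $\sigma_0$, and we may assume that $n$ is large. Let $\varsigma_s:=\max(\sigma_s,\sigma_0)$ and $T:=\sup_s|Z_s|/\varsigma_s$. Let $\Psi$ be the distribution function of $T$. By Lemma \ref{lem:exp}, $\sigma_s\le C$ and
\begin{equation}\label{eq:dom}
\sup_s|Z_s|\le C\max_d\|\G^d\|_{\mG_2}.
\end{equation}

\textsc{Step 1.} (Anti-concentration). Some $\sigma_s/\varsigma_s$ is at least $c$, so $\Psi(z)\le Cz$. Fix a constant $z_0>0$ with $\Psi(3z_0)<(1-\gamma)/2$.

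We next show that $\Psi(z_0)\ge c$. Fix $z>0$. By Dudley's entropy bound, the generators of order $2$ have a net, of size bounded in terms of $z$, with the following property: with probability at least $1/2$, the value of $\G^d$ at every generator is within $z/2$ of its value at the nearest net point. Under a centered Gaussian law, a symmetric convex set and a symmetric slab are positively correlated \citep{Sidak}. Applying this once for each net point gives
\[
\Pr(\|\G^d\|_{\mG_2}\le z)\ge\frac12\prod_{f\text{ in the net}}\Pr(|\G^df|\le z/2)\ge c(z)>0.
\]
By \eqref{eq:dom} and the independence of the two bridges, $\Psi(z_0)\ge c$.

Gaussian measures are log-concave \citep{Borell} and $T$ is a seminorm of the bridges, so $\log\Psi$ is concave. Its slope on $[2z_0,\infty)$ is at most $-z_0^{-1}\log\Psi(z_0)\le C$. Hence $\Psi$ is Lipschitz on $[2z_0,\infty)$ with constant $C$.

\textsc{Step 2.} (The statistics). Let $\Pr^*$ denote probability given the data. Apply Theorem \ref{thm:main}(ii) and Corollary \ref{cor:counter} with $a=2$, followed by Markov's inequality. There is an event $\mathcal A$, determined by the data, with $\Pr(\mathcal A)\ge1-C/n$, on which
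\[
\Pr^*\Big(\sup_s\big|\sqrt n(\hat\Delta_s^*-\hat\Delta_s)-Z_s^*\big|>Cr_n\log n\Big)\le1/n.
\]
Given the data, $Z_s^*\sim N(0,\sigma_s^2)$. So on $\mathcal A$ the conditional quartiles of $\sqrt n(\hat\Delta_s^*-\hat\Delta_s)$ are within $Cr_n\log n$ of those of $N(0,\sigma_s^2)$. This gives $\sup_s|\hat\varsigma_s-\varsigma_s|\le Cr_n\log n$. By \eqref{eq:dom} and (F1), $\sup_s|Z_s|\le C\sqrt{\log n}$ with probability at least $1-C/n$. The same holds for $Z^*$ given the data.

Define
\[
\hat T:=\sup_s\frac{\sqrt n|\hat\Delta_s-\Delta_s|}{\hat\varsigma_s},\qquad
\hat T^*:=\sup_s\frac{\sqrt n|\hat\Delta^*_s-\hat\Delta_s|}{\hat\varsigma_s},\qquad
T^*:=\sup_s\frac{|Z^*_s|}{\varsigma_s},
\]
and let $\epsilon_n:=Cr_n(\log n)^{3/2}=Cn^{-1/2}\log^6n$. The bounds above, with part (i) of Theorem \ref{thm:main} and Corollary \ref{cor:counter}, give
\[
\Pr(|\hat T-T|>\epsilon_n)\le C/n,\qquad
\Pr^*(|\hat T^*-T^*|>\epsilon_n)\le C/n\ \text{ on }\mathcal A.
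\]

\textsc{Step 3.} (Coverage). Let $z_\pm$ be the quantiles of $\Psi$ at the levels $1-\gamma\pm C/n$. By Step 1, $z_\pm\ge3z_0$ and $\Psi(z_\pm)=1-\gamma\pm C/n$. Given the data, $T^*$ has distribution function $\Psi$. Hence $z_--\epsilon_n\le\hat c\le z_++\epsilon_n$ on $\mathcal A$, and
\[
\Psi(z_--2\epsilon_n)-C/n\le\Pr(\hat T\le\hat c)\le\Psi(z_++2\epsilon_n)+C/n.
\]
By the Lipschitz bound of Step 1, both sides are within $C\epsilon_n$ of $1-\gamma$. \qed

\end{document}
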